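# Worst-Case Contraction of the Constrained Weighted Bayesian Bootstrap for Normal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much accuracy the constrained weighted Bayesian bootstrap can lose relative to the restricted maximum likelihood estimator. The setting is $n$ normal means with unit variance, a closed convex set containing the truth, a flat prior, and $\text{Dirichlet}(a,\ldots,a)$ weights with fixed $a\ge1$. Let $\kappa=\max(1,2/a)$. If the expected likelihood ratio statistic is $\delta\ge1$, samples have squared error at most of order $\delta^\kappa$, and the $\ell_1$ ball attains this rate. The usual choice $a=1$ can therefore square the error of the point estimate. If the point estimate has maximal risk $\rho\ge1$, samples have squared error at most of order $n^{1/2}\rho^{\kappa-1/2}$. For $\rho=o(n)$, this rate is attained on a polyhedron where the point estimate is minimax rate-optimal. In one such example, the point estimate and the exact posterior have bounded squared error. Yet every fixed nondegenerate law of positive i.i.d. weights with finite variance gives squared error of order at least $n^{1/2}$.

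## 1 Introduction

A constraint can make a large parameter estimable at a rate governed by the geometry of the feasible set. For least squares over a convex set, this is well understood (Amelunxen et al., 2014; Chatterjee, 2014; Bellec, 2018). A method that attaches uncertainty to such an estimate should, at a minimum, produce samples that are about as close to the truth as the estimate itself.

The weighted Bayesian bootstrap produces samples by maximizing randomly weighted likelihoods (Newton and Raftery, 1994; Newton et al., 2021). Rosen and Xu (2026) introduce its constrained form (CWBB). In fixed dimension and under smooth equality constraints, they prove that its samples are consistent and asymptotically normal around the restricted maximum likelihood estimator (MLE). They also apply it to 766 normal means under shape constraints, with one observation per mean, which lies outside that theory. They close by citing minimax contraction rates known for penalties, and suggest that the geometry of a problem may allow similar extensions of their results.

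Existing guarantees in growing dimension concern particular penalties. Ng and Newton (2022) prove model selection consistency for the randomly weighted lasso. Nie and Ročková (2023) prove minimax contraction for a bootstrapped spike-and-slab lasso, with a Dirichlet parameter that grows logarithmically. They also observe that a penalty shifts an active coordinate by a multiple of the inverse weight, so that its risk can be arbitrarily large when $a<2$. For unweighted least squares, Chatterjee (2014, Proposition 1.5) gives a convex set with bounded minimax risk on which the restricted MLE has maximal risk of order at least $n^{1/2}$. Prasadan and Neykov (2024) show that this gap is the largest possible, up to logarithms. These results do not say what random weighting costs on a general convex set, or whether it preserves the optimality of an optimal point estimate.

In this work, we answer both questions for normal means with a flat prior on a closed convex set. The table gives the worst-case squared error of a CWBB sample, in probability and up to powers of $\log n$.

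| What is known about the restricted MLE | $a=1$ | $1<a<2$ | $a\ge2$ |
|---|---|---|---|
| Expected likelihood ratio statistic $\delta\ge1$ | $\delta^2$ | $\delta^{2/a}$ | $\delta$ |
| Maximal risk $\rho\ge1$ | $n^{1/2}\rho^{3/2}$ | $n^{1/2}\rho^{2/a-1/2}$ | $n^{1/2}\rho^{1/2}$ |

The upper bounds hold for every such set. The $\ell_1$ ball attains the first row when the sparsity diverges and is at most $n^{1-c}$ for some $c>0$. An explicit polyhedron attains the second row when $\rho=o(n)$. Convexity and a minimax point estimate are therefore not enough for minimax contraction of CWBB.

## 2 Methods

We observe
$$y=\theta_0+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\qquad \theta_0\in\tilde\Theta,$$
where $\tilde\Theta\subset\mathbb R^n$ is closed and convex and $n\ge3$. Fixed-design regression with prediction loss is included by taking $\tilde\Theta$ to be the set of permitted mean vectors. Under a flat prior, the algorithm of Rosen and Xu (2026) is the case $a=1$ of the following.

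**Algorithm 1** (CWBB with parameter $a$). For each desired sample, draw independent weights $w_i\sim\text{Gamma}(a,1)$ and return
$$\check\theta=\operatorname*{arg\,min}_{\theta\in\tilde\Theta}\ \sum_{i=1}^n w_i(y_i-\theta_i)^2. \tag{1}$$

Multiplying all weights by a constant leaves (1) unchanged, so these weights are equivalent to $n\times\text{Dirichlet}(a,\ldots,a)$. The restricted MLE $\hat\theta$ solves (1) with equal weights. We measure the complexity of $\tilde\Theta$ at $\theta_0$ by the expected likelihood ratio statistic
$$\delta=\mathbb E\{\|y-\theta_0\|^2-\|y-\hat\theta\|^2\}=\mathbb E\sup_{v\in\tilde\Theta-\theta_0}(2\varepsilon^\top v-\|v\|^2), \tag{2}$$
where $\|\cdot\|$ is the Euclidean norm. It satisfies
$$\mathbb E\|\hat\theta-\theta_0\|^2\le\delta\le2\,(n\,\mathbb E\|\hat\theta-\theta_0\|^2)^{1/2}. \tag{3}$$
For a cone with apex $\theta_0$, the first inequality is an equality and $\delta$ is the statistical dimension of Amelunxen et al. (2014). In general, $\delta$ is at most the statistical dimension of the tangent cone at $\theta_0$.

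Probabilities refer jointly to the data and the weights. Limits are taken as $n\to\infty$, with $\tilde\Theta$ and $\theta_0$ allowed to depend on $n$. We write $X_n=\Omega_P(r_n)$ when $r_n/X_n=O_P(1)$. By Markov's inequality, bounds of either kind also hold for the conditional law of $\check\theta$ given $y$, in probability.

**Illustrative example.** Suppose the only constraint fixes the sum of the first $s$ coordinates. Then $\check\theta_i=y_i-\lambda/w_i$ for $i\le s$, where $\lambda$ is a Lagrange multiplier, and the squared displacement from the data is $\lambda^2\sum_{i\le s}w_i^{-2}$. The smallest of $s$ exponential weights has order $1/s$, so the sum has order $s^2$. Here this is harmless because $\lambda$ is small. In both examples of Section 4, the remaining coordinates force $\lambda$ to be large.

## 3 Theory

Fix $a\ge1$ and set
$$\kappa=\max(1,2/a),\qquad \ell_n=\begin{cases}\log^4n,&a=1,\\ \log^3n,&a=2,\\ \log^2n,&\text{otherwise.}\end{cases}$$
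Proofs of all theorems are in the Supplementary Material.

**Theorem 1.** *There is a constant $C$, depending only on $a$, such that for every closed convex $\tilde\Theta$, every $\theta_0\in\tilde\Theta$ and every $T\ge1$,*
$$\mathrm{pr}(\|\check\theta-\theta_0\|>T)\le\mathbb E\sum_{i=1}^n\min\Big\{\frac{(\check\theta_i-\theta_{0,i})^2}{T^2},1\Big\}\le C\Big(\frac{\delta\ell_n}{T^{2/\kappa}}+\frac1n\Big). \tag{4}$$
*In particular, $\|\check\theta-\theta_0\|^2=O_P\{(1+\delta\ell_n)^\kappa\}$.*

**Theorem 2.** *Let $\tilde\Theta$ be closed and convex, and suppose that $\sup_{\theta\in\tilde\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2\le\rho$, where $1\le\rho\le n$. Then, for any $\theta_0\in\tilde\Theta$,*
$$\|\check\theta-\theta_0\|^2=O_P(n^{1/2}\rho^{\kappa-1/2}\,\ell_n\log n).$$

The condition $\rho\le n$ is no restriction, since $\|\hat\theta-\theta_0\|\le\|\varepsilon\|$.

The difficulty in both theorems is that the smallest weight has order $n^{-1/a}$. A direct comparison of weighted and unweighted norms would lose a power of $n$. We instead vary one weight at a time. A small weight can move its coordinate far only if that coordinate already contributes a constant to the expected weighted error. Roughly $\delta$ coordinates can do so. Under the hypothesis of Theorem 2, an entropy argument reduces the effective number to roughly $\rho$.

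The middle term in (4) also gives a positive result. Suppose $\tilde\Theta$ is defined by order relations $\theta_i\le\theta_j$ and bounds on single coordinates. Clipping each $\check\theta_i$ to the interval $\theta_{0,i}\pm\|\varepsilon\|_\infty$ preserves feasibility and increases no residual. By uniqueness in (1), $\|\check\theta-\theta_0\|_\infty\le\|\varepsilon\|_\infty$. Taking $T=2(\log n)^{1/2}$ in (4) then gives
$$\|\check\theta-\theta_0\|^2=O_P\{(1+\delta)\log^{9/2}n\}$$
for every fixed $a\ge1$. Thus isotonic regression on any partial order avoids the exponent $\kappa$.

## 4 Examples

### 4.1 Sparse Means in an $\ell_1$ Ball

The first example is the constrained form of the lasso, with strong signals and the ideal radius.

**Theorem 3.** *Fix $a\ge1$ and $c>0$. Let $s\to\infty$ with $s\le n^{1-c}$, and let $\mu\ge s\log^2n$. Let the first $s$ entries of $\theta_0$ equal $\mu$ and the others zero, and put $\tilde\Theta=\{\theta:\|\theta\|_1\le s\mu\}$. Then*
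$$\mathbb E\|\hat\theta-\theta_0\|^2\le\delta\le2s\log(en/s),$$
*whereas*
$$\|\check\theta-\theta_0\|^2=\Big\{\frac8{27}+o_P(1)\Big\}\log^3(n/s)\sum_{i=1}^sw_i^{-2}=\Omega_P(s^\kappa\log^3n).$$
*For $a=1$, with $Z$ standard normal,*
$$\frac{\|\check\theta-\theta_0\|^2}{s^2\log^3(n/s)}\ \Rightarrow\ \frac{4\pi}{27Z^2}.$$

The exponent in Theorem 1 is therefore optimal for every $a\ge1$. For $a>2$, its logarithmic factor is optimal as well.

The inverse weights enter as in the observation of Nie and Ročková (2023). Here the multiplier is set by the hard constraint, and the loss affects almost all samples. When $a=1$ and $s\ge n^{1/2}$, a typical sample is much farther from the truth than the raw observation $y$.

### 4.2 A Polyhedron on Which Changing the Weights Does Not Help

Taking $a\ge2$ removes the polynomial loss in the first example. The second example has a different cause. Gaussian noise is invariant under rotations, and randomly weighted Gaussian noise is not.

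Let $n=s+3m$ with $1\le s\le m$, and put $h=(s/m)^{1/2}$ and $R=(sm)^{1/4}$. Let $\tilde\Theta$ consist of the vectors
$$\theta=(x,\ \alpha,\ \beta/\sqrt2,\ \beta/\sqrt2),\qquad x\in\mathbb R^s,\quad\alpha,\beta\in\mathbb R^m,$$
that satisfy
$$\|\alpha\|_\infty\le h(1-t),\qquad\|\beta\|_\infty\le h(1+t),\qquad\text{where }\ t=\frac1{R\sqrt s}\sum_{i=1}^sx_i. \tag{5}$$

Each block is a cube whose size varies with $t$, as in the example of Chatterjee (2014). Fitting the noise in a block pushes $t$ in the direction that enlarges its cube. We place two congruent cubes in opposition, so that these effects cancel for the MLE. However, $\alpha_j$ is observed once and $\beta_j$ is split across two observations, so the cancellation fails after weighting.

**Theorem 4.** *For the polyhedron (5), the following hold with absolute constants $c,C>0$.*

*(a) The restricted MLE has maximal risk at most $300s$. Every estimator has maximal risk at least $cs$.*

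*(b) Let $\theta_0=0$. A sample $\theta$ from the exact posterior, under the flat prior on $(x,\alpha,\beta)$ restricted to (5), satisfies $\mathbb E\|\theta-\theta_0\|^2\le Cs$.*

*(c) Let $\theta_0=0$. In (1), use any positive i.i.d. weights with mean one and uniformly bounded variance, whose law may depend on $n$. Put*
$$\gamma=\mathbb E\big[\{(w_1^2+w_2^2)/2\}^{1/2}\big]-1.$$
*If $\gamma^4n/s\to\infty$, then $\|\check\theta-\theta_0\|^2=\Omega_P\{\gamma^2(ns)^{1/2}\}$. Every nondegenerate law has $\gamma>0$. The weights of Algorithm 1 with $a\ge1$, rescaled to mean one, have $\gamma\ge2/(15a)$.*

*(d) Let $\theta_0=0$ and $s=o(n)$. For Algorithm 1 with fixed $a\ge1$,*
$$\|\check\theta-\theta_0\|^2=\Omega_P\{n^{1/2}s^{\kappa-1/2}/\log^2(2s)\}.$$

Parts (a) and (d) show that Theorem 2 is optimal up to logarithms. For $s=1$, the MLE and the exact posterior have bounded squared error at $\theta_0=0$. The CWBB samples lie at squared distance of order at least $n^{1/2}$ from both. Letting $a$ grow like a power of $\log n$ lowers this bound only by a power of $\log n$.

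## 5 Discussion

Two separate effects limit a general contraction theory for CWBB. Small weights turn $\delta$ into $\delta^\kappa$, and the choice $a\ge2$ prevents this. Weighting also changes the shape of the noise distribution. This can turn a risk of $\rho$ into $(n\rho)^{1/2}$, and no fixed nondegenerate law in the class of Theorem 4(c) prevents it. Both effects require growing dimension, so they do not conflict with the limit theorems of Rosen and Xu (2026).

Other ways of sampling by optimization avoid these losses. For example, one can add independent $N(0,I_n)$ noise to $y$, in the manner of Papandreou and Yuille (2010), and then project onto $\tilde\Theta$. If $P$ is the projection onto a closed convex set containing zero, then $\|P(tz)\|/t$ is nonincreasing in $t>0$ (Calamai and Moré, 1987). These samples therefore have at most twice the risk of the MLE.

We have not determined the exact logarithmic factors, except in Theorem 1 with $a>2$. The range $a<1$, informative priors, and non-Gaussian likelihoods are also left open.

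---

# Supplementary Material

## A Proof of Main Results

### A.1 Proof Preliminaries

Write $K=\tilde\Theta-\theta_0$ and $u=\check\theta-\theta_0$, so that $0\in K$. Constants $C$ depend only on $a$ and may change between lines. The optimality condition for (1) is
$$\sum_iw_i(\varepsilon_i-u_i)(v_i-u_i)\le0\qquad(v\in K). \tag{6}$$
Taking $v=0$ and applying Cauchy–Schwarz gives
$$\sum_iw_iu_i^2\le\sum_iw_i\varepsilon_iu_i,\qquad\sum_iw_iu_i^2\le\sum_iw_i\varepsilon_i^2. \tag{7}$$
With equal weights, the first inequality yields $\|u\|^2\le2\varepsilon^\top u-\|u\|^2\le2\|\varepsilon\|\|u\|$, which proves (3).

**Truncation.** Let $\Lambda=6\log n$, and let $G$ be the event that all weights lie in $[n^{-3},\Lambda]$. The Gamma density is bounded and $\mathbb Ee^{w_1/2}=2^a$, so $\mathrm{pr}(G^c)\le Cn^{-2}$. In Sections A.1–A.3 we work conditionally on $G$.

The weights are then i.i.d. with a law $\nu$. Its density is at most $Cw^{a-1}e^{-w}$ everywhere and at least $w^{a-1}/C$ on $[n^{-3},2]$. Fix $p_0>0$, depending only on $a$, with $\nu([1,2])\,\mathrm{pr}(\varepsilon_1\ge1)\ge p_0$.

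Direct integration shows that $H=1+\mathbb Ew_1^{-1}$ is at most $C\log n$ for $a=1$ and at most $C$ for $a>1$. It also gives, for $x\ge0$,
$$\mathbb E\min(x^2/w_1^2,1)\le\begin{cases}Cx^a,&a<2,\\ Cx^2\log n,&a=2,\\ Cx^2,&a>2.\end{cases} \tag{8}$$
Finally, let $Q=\mathbb E\sum_iw_iu_i^2$, which is finite by (7).

**Varying one observation.** Fix $i$ and all pairs $(w_j,\varepsilon_j)$ with $j\ne i$. Let $U(w,e)$ be the value of $u_i$ when $(w_i,\varepsilon_i)=(w,e)$. This function is continuous on $(0,\infty)\times\mathbb R$. With $(W,Z)\sim\nu\otimes N(0,1)$, define
$$b=\big[p_0^{-1}\mathbb E\{WU(W,Z)^2\}\big]^{1/2},\qquad f(e)=\inf_{w\ge1}|U(w,e)|.$$
For a threshold $\tau>0$, also define
$$d=\sup\big\{w(|U(w,e)|-|e|)_+:\ w>0,\ e\in\mathbb R,\ |U(w,e)|>\max(b,\tau)\big\},$$
with $d=0$ if the set is empty.

**Lemma 1.** *(i) For $0<w\le1$ and every $e$,*
$$|U(w,e)|\le f(e)+b+\mathbf 1(b\ge1)(|e|+2b/w).$$
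*(ii) We have $d\le2b$ and $\mathrm{pr}\{|U(W,Z)|>\tau\}\ge\nu((0,d/\tau))/2$.*

*Proof.* Let $u$ and $u'$ be the solutions for $(w,e)$ and $(w',e')$, with $i$th coordinates $U$ and $U'$. Apply (6) to each solution, with the other as $v$, and add. This gives
$$\{w(e-U)-w'(e'-U')\}(U-U')\ge\sum_{j\ne i}w_j(u_j-u_j')^2\ge0.$$
If $U'<U$, the expression in braces is nonnegative. Hence, in all cases,
$$U'\ge\min\{U,\ e'+w(U-e)/w'\}. \tag{9}$$
Reflecting $K$ and the errors replaces $U(w,e)$ by $-U(w,-e)$. It therefore suffices to treat pairs $(w,e)$ with $U>0$.

If $U\le e$ and $w\le1$, use (9) with $e'=e$ and $w'\ge1$. It gives $U'\ge U$, so $U\le f(e)$.

If $U>e$, with $w>0$ arbitrary, use (9) with $e'\ge1$ and $w'\in[1,2]$. On an event of probability at least $p_0$, we get $W\ge1$ and $U(W,Z)\ge\min\{U,1+w(U-e)/2\}$. By the definition of $b$,
$$b\ge\min\{U,\ 1+w(U-e)/2\}. \tag{10}$$
Thus either $U\le b$, or both $b\ge1$ and $U\le e+2b/w$. This proves (i).

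For (ii), take a pair with $U>\max(b,\tau)$ and $D=w(U-|e|)>0$. Then (10) gives $D\le2b$. Also, (9) gives $U'>\tau$ whenever $e'\ge0$ and $w'<D/\tau$. Taking the supremum over such pairs proves both claims. ∎

Write $b_i,f_i,d_i$ for these quantities at coordinate $i$. They depend only on the other observations and weights. Put
$$z_i=|u_i|\mathbf 1(w_i>1)+f_i(\varepsilon_i)+b_i(1+|\varepsilon_i|),\qquad c_i=2b_i\mathbf 1(b_i\ge1).$$
We have $f_i(\varepsilon_i)^2\mathbf 1(w_i\ge1)\le w_iu_i^2$, and $f_i(\varepsilon_i)$ is independent of $w_i$. Hence
$$\mathbb Ef_i(\varepsilon_i)^2\le p_0^{-1}\mathbb E(w_iu_i^2)=\mathbb Eb_i^2.$$
Lemma 1(i) now gives
$$|u_i|\le z_i+\frac{c_i}{w_i},\qquad\sum_i\mathbb E(z_i^2+b_i^2+c_i^2)\le CQ,\qquad c_i\in\{0\}\cup[2,\infty). \tag{11}$$

### A.2 Proof of Theorem 1

We first bound the weighted error. The coupling below is a form of the contraction principle (Ledoux and Talagrand, 1991). Its use here is to average the inverse weights before they are squared.

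**Lemma 2.** *We have $Q\le C\Lambda^2H^2\delta$.*

*Proof.* Let $\zeta\sim N(0,I_n)$ be independent of everything else, and set
$$g_i=(w_i/\Lambda)\varepsilon_i+(1-w_i^2/\Lambda^2)^{1/2}\zeta_i.$$
Given the weights, $g\sim N(0,I_n)$. So $g$ is standard normal and independent of the weights.

Let $\bar u=\mathbb E(u\mid g)$, which lies in $K$ because $K$ is closed and convex. By (7),
$$\mathbb E(g^\top\bar u)=\mathbb E(g^\top u)=\Lambda^{-1}\mathbb E\sum_iw_i\varepsilon_iu_i\ge Q/\Lambda.$$

The variables $c_i$ and $(g_j)_{j\ne i}$ are functions of $(w_j,\varepsilon_j,\zeta_j)_{j\ne i}$. Therefore $w_i$ is independent of $(g,c_i)$, and (11) implies
$$|\bar u_i|\le\mathbb E(z_i\mid g)+H\,\mathbb E(c_i\mid g).$$
By Jensen's inequality, $\mathbb E\|\bar u\|^2\le C_1H^2Q$ for a constant $C_1\ge1$.

For $0<t\le1$ we have $t\bar u\in K$. Definition (2), applied to $g$, gives
$$\delta\ge2t\,\mathbb E(g^\top\bar u)-t^2\mathbb E\|\bar u\|^2\ge Q(2t/\Lambda-t^2C_1H^2).$$
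Choose $t=(C_1\Lambda H^2)^{-1}$. ∎

*Proof of Theorem 1.* The first inequality in (4) holds because $\|u\|>T$ implies $\sum_i\min(u_i^2/T^2,1)\ge1$. For the second, (11) gives
$$\min(u_i^2/T^2,1)\le2z_i^2/T^2+2\min\{c_i^2/(Tw_i)^2,1\}.$$
Apply (8) conditionally on $c_i$. When $a<2$, use also $c_i^a\le c_i^2$. For $T\ge1$, we obtain
$$\mathbb E\sum_i\min(u_i^2/T^2,1)\le CQ\,T^{-2/\kappa}, \tag{12}$$
with an extra factor $\log n$ when $a=2$. Lemma 2 turns this into $C\delta\ell_nT^{-2/\kappa}$. Removing the conditioning on $G$ adds at most $n\,\mathrm{pr}(G^c)\le C/n$. ∎

### A.3 Proof of Theorem 2

The next lemma shows that a set with small maximal risk cannot align many large coordinates with the small weights. Its covering step is the standard local entropy argument (Yang and Barron, 1999; Neykov, 2023).

**Lemma 3.** *Under the assumptions of Theorem 2, for every $x\ge1$,*
$$N(x):=\mathbb E\,\#\{i:|u_i|>x\}\le C(\rho\log n+Q/x^2).$$

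*Proof.* Let $r=(8\rho)^{1/2}$. Suppose $v^1,\ldots,v^k\in K$ lie within $2r$ of some $v^0\in K$ and are pairwise more than $r$ apart. By Markov's inequality, $\hat\theta$ is within $r/2$ of the true mean with probability at least $1/2$. It therefore identifies the mean among $\theta_0+v^1,\ldots,\theta_0+v^k$ with at least that probability.

Each of these $k$ laws has Kullback–Leibler divergence at most $2r^2$ from $N(\theta_0+v^0,I_n)$. Fano's inequality gives
$$\log k\le2(2r^2+\log2)\le34\rho.$$
Shrinking towards $v^0$ shows that the bound $34\rho$ also holds when $r$ is replaced by any larger radius. A maximal separated set is a net. Applying this at successive dyadic radii, we obtain an $r$-net $\mathcal N$ of $\{v\in K:\|v\|\le n^4\}$ with $0\in\mathcal N$ and $\log|\mathcal N|\le C\rho\log n$.

For $v\in\mathcal N$, let
$$A_v=\{i:|v_i|>2x/3\},\qquad B_v=\{i\in A_v:w_i\ge1\}.$$
Independence of the weights gives $\mathbb Ee^{-|B_v|}\le e^{-p_0|A_v|/2}$. The nonnegative variable $M=\max_{v\in\mathcal N}(p_0|A_v|/2-|B_v|)$ thus satisfies
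$$\mathbb EM\le\log\mathbb Ee^M\le\log|\mathcal N|.$$

Suppose $\|\varepsilon\|\le n$. By (7), $\|u\|^2\le\Lambda n^5\le n^8$, so some $v\in\mathcal N$ has $\|u-v\|\le r$. At most $9r^2/x^2\le72\rho$ indices have $|u_i-v_i|>x/3$. Consequently
$$\#\{i:|u_i|>x\}\le|A_v|+72\rho\le\frac2{p_0}(M+|B_v|)+72\rho$$
and
$$|B_v|\le\frac9{x^2}\sum_iw_iu_i^2+72\rho.$$
Take expectations. The event $\|\varepsilon\|>n$ has probability at most $1/n$ and contributes at most one. ∎

*Proof of Theorem 2.* By (3), $\delta\le2(n\rho)^{1/2}$. For $a\ge2$, the result follows from Theorem 1. Let $1\le a<2$, and set
$$\bar Q=(n\rho)^{1/2}\ell_n,\qquad\tau^2=\bar Q/(\rho\log n)\ge1.$$
Lemma 2 gives $Q\le C\bar Q$. Lemma 3 then gives $N(x)\le C\bar Q/x^2$ for $1\le x\le\tau$. In particular, $N(\tau)\le C\rho\log n$.

Define $d_i$ with this threshold. By its definition,
$$u_i^2\le\min(u_i^2,\tau^2)+b_i^2+2\varepsilon_i^2\mathbf 1(|u_i|>\tau)+2d_i^2/w_i^2. \tag{13}$$
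We sum each term over $i$. For the first, (12) with $T=1$ gives
$$\mathbb E\sum_i\min(u_i^2,\tau^2)\le CQ+\int_1^\tau2xN(x)\,dx\le C\bar Q\log n.$$
The second sum has expectation at most $C\bar Q$. The third is $O_P(\rho\log^2n)=O_P(\bar Q)$, because $\|\varepsilon\|_\infty^2=O_P(\log n)$.

For the fourth, note that $\nu((0,x))\ge(x^a-n^{-3})/C$ when $0\le x\le1$. Let $\mathrm{pr}_i$ denote probability over $(w_i,\varepsilon_i)$ alone. If $d_i\le\tau$, Lemma 1(ii) gives
$$d_i^a\le C\tau^a\{\mathrm{pr}_i(|u_i|>\tau)+n^{-3}\}.$$
If $d_i>\tau$, it gives $d_i^a\le d_i^2\tau^{a-2}\le4b_i^2\tau^{a-2}$. Therefore
$$\sum_i\mathbb Ed_i^a\le C\tau^a\{N(\tau)+n^{-2}+Q/\tau^2\}\le C\tau^a\rho\log n.$$
Since $d_i$ is independent of $w_i$, (8) yields, for every $T>0$,
$$\mathrm{pr}\Big(\sum_i\frac{d_i^2}{w_i^2}>T^2\Big)\le\sum_i\mathbb E\min\Big(\frac{d_i^2}{T^2w_i^2},1\Big)\le C(\tau/T)^a\rho\log n.$$
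The fourth sum is thus
$$O_P\{\tau^2(\rho\log n)^\kappa\}=O_P\{\bar Q(\rho\log n)^{\kappa-1}\}.$$
As $\kappa\le2$, (13) gives $\|u\|^2=O_P(\bar Q\rho^{\kappa-1}\log n)$. The same holds without conditioning on $G$, because $\mathrm{pr}(G)\to1$. ∎

### A.4 Proof of Theorem 3

From here on the weights are not truncated. For fixed $a\ge1$, uniformly in $s\ge1$,
$$\begin{gathered}\max_{i\le s}w_i^{-1}=O_P(s),\qquad\sum_{i\le s}w_i^{-1}=O_P\{s\log(2s)\},\\ \sum_{i\le s}w_i^{-1}=\Omega_P(s),\qquad V_s:=\sum_{i\le s}w_i^{-2}=\Omega_P(s^\kappa).\end{gathered} \tag{14}$$
For the first two bounds, let $0<\eta<1$. All $s$ weights exceed $\eta/s$ with probability at least $1-C\eta$, and $\mathbb E\{w_1^{-1}\mathbf 1(w_1>\eta/s)\}\le C\log(2s/\eta)$. The third follows from $\sum w_i^{-1}\ge s^2/\sum w_i$. The fourth follows from $V_s\ge(\sum w_i^{-1})^2/s$ and $\min_{i\le s}w_i=O_P(s^{-1/a})$.

**The bound on $\delta$.** This is the standard calculation of Chandrasekaran et al. (2012). Let $z$ be a subgradient of $\|\cdot\|_1$ at $\theta_0$. For $v\in K$ we have $z^\top v\le0$, so for $x>0$,
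$$2\varepsilon^\top v-\|v\|^2\le2(\varepsilon-xz)^\top v-\|v\|^2\le\|\varepsilon-xz\|^2.$$
The normal density satisfies $\phi(x+t)\le e^{-x^2/2}\phi(t)$ for $t\ge0$, whence
$$\mathbb E(|\varepsilon_1|-x)_+^k\le e^{-x^2/2}\qquad(k=1,2). \tag{15}$$
Minimizing over $z$ gives $\delta\le s(1+x^2)+ne^{-x^2/2}$. Take $x^2=2\log(n/s)$.

**The multiplier.** Let $\lambda_n=\{(2/3)\log(n/s)\}^{3/2}$, which has order $\log^{3/2}n$. The vector with entries
$$\theta_i(\lambda)=\operatorname{sign}(y_i)(|y_i|-\lambda/w_i)_+$$
minimizes $\frac12\sum_iw_i(y_i-\theta_i)^2+\lambda\|\theta\|_1$. It equals $\check\theta$ whenever $\lambda>0$ and $\|\theta(\lambda)\|_1=s\mu$.

By (14) and $\mu\ge s\log^2n$, with probability tending to one, $\theta_i(\lambda)>0$ for all $i\le s$ and $\lambda\le2\lambda_n$. On that event, $\|\theta(\lambda)\|_1-s\mu=G_2(\lambda)-G_1(\lambda)$, where
$$G_1(\lambda)=\sum_{i\le s}(\lambda/w_i-\varepsilon_i),\qquad G_2(\lambda)=\sum_{i>s}(|\varepsilon_i|-\lambda/w_i)_+.$$
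Again by (14), with probability tending to one, $s\le G_1(\lambda)\le s\log^3n$ throughout $[\lambda_n/2,2\lambda_n]$.

For $k=1,2$, as $\lambda\to\infty$,
$$\mathbb E(|\varepsilon_1|-\lambda/w_1)_+^k=\exp[-\{3/2+o(1)\}\lambda^{2/3}]. \tag{16}$$
For the upper bound, use (15) and $w+\lambda^2/(2w^2)\ge(3/2)\lambda^{2/3}$. For every $\eta\in(0,1)$, they bound the expectation by
$$\frac1{\Gamma(a)}\int_0^\infty w^{a-1}e^{-w-\lambda^2/(2w^2)}dw\le\eta^{-a}e^{-(1-\eta)(3/2)\lambda^{2/3}}.$$
For the lower bound, restrict to $w_1\in[\lambda^{2/3},\lambda^{2/3}+1]$ and $|\varepsilon_1|\ge\lambda^{1/3}+1$.

Fix $\eta\in(0,1/3)$ and put $\lambda_\pm=(1\pm\eta)^{3/2}\lambda_n$. By (16), $G_2(\lambda_\pm)$ has mean $s(n/s)^{\mp\eta+o(1)}$ and variance at most $s(n/s)^{\mp\eta+o(1)}$. Since $n/s\ge n^c$, the inequalities of Markov and Chebyshev give
$$G_2(\lambda_+)<s,\qquad G_2(\lambda_-)>s\log^3n$$
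with probability tending to one. By continuity, $G_1=G_2$ at some point of $(\lambda_-,\lambda_+)$. As $\eta$ is arbitrary, $\check\theta=\theta(\check\lambda)$ with probability tending to one, where $\check\lambda/\lambda_n\to1$ in probability.

**The error.** Because $V_s=\Omega_P(s)$ and $\lambda_n\to\infty$,
$$\sum_{i\le s}u_i^2=\sum_{i\le s}(\varepsilon_i-\check\lambda/w_i)^2=\{1+o_P(1)\}\lambda_n^2V_s.$$
Also $\sum_{i\le s}w_i^{-1}\le(sV_s)^{1/2}=O_P(V_s)$, so
$$\sum_{i>s}u_i^2\le\|\varepsilon\|_\infty G_2(\check\lambda)=\|\varepsilon\|_\infty G_1(\check\lambda)=O_P\{(\log n)^{1/2}\lambda_nV_s\}=o_P(\lambda_n^2V_s).$$
This proves the expansion, and (14) gives the lower bound.

For $a=1$ and $t>0$, the substitution $w=x/s$ and dominated convergence give
$$\mathbb Ee^{-tV_s/s^2}=\Big\{1-\frac1s\int_0^\infty(1-e^{-t/x^2})e^{-x/s}dx\Big\}^s\to e^{-(\pi t)^{1/2}}.$$
The limit is the Laplace transform of $\pi/(2Z^2)$. Multiplying by $8/27$ completes the proof. ∎

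### A.5 Proof of Theorem 4

We use $mh^2=s$ and $mh=R^2\ge s$. The constraints (5) imply $|t|\le1$ and $|\alpha_j|,|\beta_j|\le2h$.

The map $(x,\alpha,\beta)\mapsto\theta$ is an isometry. For parts (a) and (b), the data therefore reduce to observations $y^x,y^\alpha,y^\beta$ of these parameters with independent standard normal errors. Put $\xi=Rt=s^{-1/2}\sum_ix_i$. Its observation is $\bar y=s^{-1/2}\sum_iy_i^x$, which has unit variance. The $s-1$ components of $x$ orthogonal to $(1,\ldots,1)$ are unconstrained.

**Part (a).** The unconstrained components contribute $s-1$ to the risk. The vectors $\alpha$ and $\beta$ contribute at most $2m(4h)^2=32s$. After optimizing over $\alpha$ and $\beta$, the estimate $\hat\xi$ minimizes $\frac12(\xi-\bar y)^2+F_0(\xi)$ on $[-R,R]$, where
$$F_0'(\xi)=\frac hR\sum_{j=1}^m\Big[\{|y_j^\alpha|-h(1-t)\}_+-\{|y_j^\beta|-h(1+t)\}_+\Big].$$
Whatever the true parameter, each positive part is within $4h$ of the absolute value of the corresponding error. Hence
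$$\sup_\xi|F_0'(\xi)|\le\Delta:=\frac hR\Big\{\Big|\sum_j(|\varepsilon_j^\alpha|-|\varepsilon_j^\beta|)\Big|+8mh\Big\},\qquad\mathbb E\Delta^2\le\frac{4s+128s^2}{R^2}\le132s.$$
The estimate $\hat\xi$ is the projection of $\bar y-F_0'(\hat\xi)$ onto $[-R,R]$. Thus $|\hat\xi-\xi_0|\le|\bar y-\xi_0|+\Delta$. The total risk is at most
$$s-1+32s+2+264s\le300s.$$

For the lower bound, $\tilde\Theta$ contains all points with $x\in\{0,1\}^s$ and $\alpha=\beta=0$. Under the uniform prior on these points, the Bayes risk is $s$ times a positive absolute constant.

**Part (b).** The unconstrained components contribute $2(s-1)$ to $\mathbb E\|\theta\|^2$, and $\alpha,\beta$ contribute at most $8s$. Put $I(y,r)=\int_{-r}^re^{yv-v^2/2}dv$. The posterior density of $\xi$ is proportional to $e^{-\Psi(\xi)}$, where
$$\Psi(\xi)=\tfrac12(\xi-\bar y)^2-\sum_j\log I\{y_j^\alpha,h(1-t)\}-\sum_j\log I\{y_j^\beta,h(1+t)\}.$$

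Marginals of log-concave functions are log-concave, by Prékopa's theorem. So $I$ is log-concave in $r$, and $\xi\Psi'(\xi)\ge\xi^2+\xi\Psi'(0)$. The density vanishes at $\pm R$, so integration by parts gives $\mathbb E\{\xi\Psi'(\xi)\mid y\}=1$. It follows that
$$\mathbb E(\xi^2\mid y)\le2+\Psi'(0)^2.$$

Now $\Psi'(0)=-\bar y+R^{-1}\sum_j\{\chi(y_j^\alpha)-\chi(y_j^\beta)\}$, where
$$\chi(y)=\frac{he^{-h^2/2}\cosh(hy)}{\int_0^he^{-v^2/2}\cosh(vy)\,dv},\qquad e^{-h^2/2}\le\chi(y)\le hy\coth(hy).$$
These bounds give $|\chi(y)-1|\le h^2(1+y^2)$. At $\theta_0=0$, the terms of $\Psi'(0)$ are independent and centered. Hence $\mathbb E\Psi'(0)^2\le1+Cmh^4/R^2\le C$.

**Part (c).** The hypothesis gives
$$m^{-1/2}\le h=o(\gamma^2),\qquad\gamma^2R^2/s\to\infty.$$
Since $\gamma$ is bounded, also $h=o(\gamma)$ and $R\to\infty$.

Consider half the objective in (1). Up to terms free of the parameters, $\alpha_j$ and $\beta_j$ contribute
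$$\tfrac12A_j\alpha_j^2-X_j\alpha_j+\tfrac12B_j\beta_j^2-Y_j\beta_j.$$
Here $A_j=w$ and $X_j=we$, where $(w,e)$ is the weight and error attached to $\alpha_j$. Similarly,
$$B_j=(w'+w'')/2,\qquad Y_j=(w'e'+w''e'')/\sqrt2,$$
using the two observations attached to $\beta_j$. Given the weights, $X_j$ and $Y_j$ are centered normal. Therefore
$$\mathbb E|Y_j|-\mathbb E|X_j|=(2/\pi)^{1/2}\gamma.$$

Let $F(t)$ be the minimum of the sum of these contributions over $\alpha,\beta$ subject to (5). The minimum of $\frac12B\beta^2-Y\beta$ over $|\beta|\le r$ has derivative $-(|Y|-Br)_+$ in $r$. So, for all $t\in[-1,1]$,
$$\begin{aligned}-F'(t)&=h\sum_j\big[\{|Y_j|-B_jh(1+t)\}_+-\{|X_j|-A_jh(1-t)\}_+\big]\\&\ge h\sum_j(|Y_j|-|X_j|-2hB_j)\\&=R^2\{(2/\pi)^{1/2}\gamma-2h+O_P(m^{-1/2})\}.\end{aligned}$$
With probability tending to one, $-F'\ge\gamma R^2/2$ on the whole interval.

Let $\check t$ be the value of $t$ at $\check\theta$. Given its sum, $\check x$ minimizes $\sum_{i\le s}w_i(x_i-\varepsilon_i)^2$. Hence $\check x_i=\varepsilon_i+\lambda/w_i$ for a common $\lambda$. There are two cases.

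- If $\check t<1$, increasing $x_1$ is feasible after reoptimizing $\alpha$ and $\beta$. Optimality gives $\lambda\ge-F'(\check t)/(R\sqrt s)$.
- If $\check t=1$, then $\lambda\sum_{i\le s}w_i^{-1}=R\sqrt s-\sum_{i\le s}\varepsilon_i$. The right side is at least $R\sqrt s/2$ with probability tending to one.

Put $S=s^{-1}\sum_{i\le s}w_i^{-1}$. Combining the cases, with probability tending to one,
$$\lambda\ge\frac R{2\sqrt s}\min(\gamma,S^{-1}),\qquad\sum_{i\le s}(\check x_i-\varepsilon_i)^2=\lambda^2\sum_{i\le s}w_i^{-2}. \tag{17}$$
We have $\sum_{i\le s}w_i^{-2}\ge sS^2$ and $S\ge s/\sum_{i\le s}w_i=\Omega_P(1)$. The sum of squares in (17) is therefore at least
$$\tfrac14R^2\min(\gamma S,1)^2=\Omega_P(\gamma^2R^2).$$
Since $\sum_{i\le s}\varepsilon_i^2=O_P(s)=o_P(\gamma^2R^2)$ and $R^2\ge(ns)^{1/2}/2$, the lower bound follows.

For the assertions about $\gamma$, use
$$\Big(\frac{w_1^2+w_2^2}2\Big)^{1/2}-\frac{w_1+w_2}2=\frac{(w_1-w_2)^2/4}{\{(w_1^2+w_2^2)/2\}^{1/2}+(w_1+w_2)/2}\ge\frac{(w_1-w_2)^2}{5(w_1+w_2)}.$$
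This shows that $\gamma>0$ for every nondegenerate law. For Gamma weights with mean one, $(w_1-w_2)/(w_1+w_2)$ is independent of $w_1+w_2$ and has second moment $1/(2a+1)$. Thus $\gamma\ge2/\{5(2a+1)\}\ge2/(15a)$.

**Part (d).** Rescale the weights to mean one. Then $\gamma$ is a positive constant and (17) applies. By (14), $S=O_P\{\log(2s)\}$ and $\sum_{i\le s}w_i^{-2}=\Omega_P(s^\kappa)$. Hence
$$\sum_{i\le s}(\check x_i-\varepsilon_i)^2=\Omega_P\{R^2s^{\kappa-1}/\log^2(2s)\}.$$
The proof of (c) shows that $\sum_{i\le s}\varepsilon_i^2$ is negligible relative to the left side. The same lower bound therefore holds for $\|\check x\|^2\le\|\check\theta-\theta_0\|^2$. Since $R^2\ge(ns)^{1/2}/2$, this proves (d). ∎
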